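# Tight Lower Bounds on Learning Decision Lists with Few Alternations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a sample is consistent with a decision list of length $r$ whose constants form $\ell$ alternating blocks. Dhagat and Hellerstein gave a polynomial-time algorithm that finds a consistent list of length $O((r\log n)^{\ell})$, where $n$ is the size of the sample. Hancock, Jiang, Li and Tromp showed that $k$-decision lists cannot be approximated within $2^{\log^\delta n}$ for any $\delta<1$, and stated a lower bound of $\log^\ell n$ on the factor for $\ell$ alternations. The right power of $r$ was left open. We show that it is $\ell$.

Specifically, fix $k\ge1$, $\ell\ge2$, $\epsilon>0$ and $\delta<1$. Unless $\mathrm{NP}\subset\mathrm{DTIME}[2^{\mathrm{polylog}\,n}]$, no polynomial-time algorithm finds a consistent $k$-decision list of length $r^{\ell-\epsilon}2^{\log^\delta n}$. This holds even if the target is a monotone 1-decision list and the output may alternate freely. For $\delta<1/2$, the same bound holds when the output is a decision tree.

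## 1 Introduction

We study how short a consistent decision list can be found in polynomial time. Finding some consistent $k$-decision list is easy [19]. Its length matters because short hypotheses generalize from fewer examples and are easier to read.

Hancock, Jiang, Li and Tromp [14] proved that the shortest consistent $k$-decision list cannot be approximated within $2^{\log^\delta n}$, for any $\delta<1$, unless $\mathrm{NP}\subset\mathrm{DTIME}[2^{\mathrm{polylog}\,n}]$. Under the same assumption we raise this factor to
$$\mathrm{opt}^{\,\ell-1-\epsilon}\cdot 2^{\log^\delta n},$$
where opt is the minimum length, using targets with only $\ell$ alternations (Theorem 10). Every polynomial in opt is therefore excluded with a constant number of alternations. The exponent is the best possible for each $\ell\geq 2$, since the algorithm of Dhagat and Hellerstein [7] turns a target of length $r$ into a list of length $O((r\log n)^\ell)$. The bound for $\ell$ alternations stated in the abstract of [14] is a factor of $\log^\ell n$, which does not constrain the power of $r$.

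The closest later results concern minimum satisfying assignments of monotone formulas of small depth. Dinur and Safra [9] proved NP-hardness within $2^{\log^{1-o(1)}n}$ at depth three, and the proof system of [8] gives $n^{1/(\log\log n)^{O(1)}}$. These factors are still $\mathrm{opt}^{o(1)}$. Larger gaps are known under average-case [6] and parameterized [11] hypotheses. None of these works determines the exponent for decision lists.

For decision trees, [14] also obtained the factor $2^{\log^\delta n}$. Later work excluded polynomial-time proper learning under exponential-type assumptions on SAT [1, 15]. We show that trees give no advantage on our targets: a list of length $r$ with $\ell$ alternations cannot be efficiently fitted by a tree with $r^{\ell-\epsilon}$ leaves (Theorem 15). This exponent is again optimal.

## 2 Learning Theory and Tools from Complexity

We use the following notions. Logarithms are binary.

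- A *sample* is a set of Boolean vectors labeled 0 or 1. Its *size* $n$ is its length in bits.
- A *$k$-decision list* is a sequence of nodes $(\theta,c)$, where $\theta$ is a conjunction of at most $k$ literals and $c\in\{0,1\}$. Its value is the constant of the first satisfied node, or 0 if there is none. Its *length* is the number of nodes. It is *monotone* if no literal is negated.
- A *level* of a list is a maximal run of nodes with the same constant. A list with $\ell$ levels that ends in 1 has $\ell$ alternations, counting the change to the default value.
- The *size* of a decision tree is its number of leaves.

We rely on three published results.

**Theorem 1**

1. *[2] For some $\gamma>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.*
2. *[2, 10] There are constants $c_0$ and $0<\eta\le1/50$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge c_0d^3$, and let $g:\mathbb F^h\to\mathbb F$. Suppose univariate polynomials $P_{u,u'}$ of degree at most $d$ satisfy*
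$$\Pr_{u,u'\in\mathbb F^h,\ \alpha\in\mathbb F}[\,g(u+\alpha u')\ne P_{u,u'}(\alpha)\,]\le\eta .$$
*Then $g$ differs from some polynomial of total degree at most $d$ on at most a $2\eta$ fraction of $\mathbb F^h$.*
3. *[12] For $\nu\ge2\mu$ and $\zeta>0$ there is a* sampler, *computable in time $\mathrm{poly}(\nu/\zeta)$, that maps each $\nu$-bit string to a list of $t$ strings of $\mu$ bits, where $t\le\mathrm{poly}(\nu/\zeta)$ is a power of two. For every $\psi:\{0,1\}^\mu\to[0,1]$, fewer than $2^{2\mu}$ inputs give a list on which the average of $\psi$ is below $\mathbb E\psi-\zeta$.*

In item 1 we may assume, after repeating clauses and halving $\gamma$, that the number of clauses is a power of two. Item 3 is the extractor of [12] for min-entropy $2\mu$ and error $\zeta$, evaluated on all its seeds.

The algorithm of [7] loses a factor of about $r$ at each level, because it makes no attempt to share the nodes that must precede different later nodes. We build samples in which a satisfying assignment permits almost complete sharing, while an unsatisfiable formula permits almost none. This requires a proof system that stays sound when a cheating proof is larger than the honest one by any fixed power. Sections 3.1–3.3 construct it, and Section 3.4 stacks $\ell$ copies.

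Several ingredients are borrowed. The game in Section 3.1 adapts the recursive commit-and-evaluate protocol of Shaltiel and Umans [20], which builds on [16, 13]. Claim 2 is a Nisan–Wigderson reconstruction argument [17], used as in [21]. Section 3.2 combines repetition by samplers [4] with a union bound over the prover's messages [3]. Stacking covering problems in alternating layers goes back to [14].

## 3 Non-approximability of k-Decision Lists

A *test* over a finite set $U$ of *entries* is a family of nonempty subsets of $U$, called its *answers*. A set $\Lambda\subseteq U$ *passes* the test if it contains an answer. The *conjunction* of several tests has as its answers the unions of one answer from each. Finding a smallest set that passes given tests is the depth-three problem of [9].

Throughout, $\varphi$ is an instance of Theorem 1(1) of sufficiently large size $s$, and $C$ is a fixed positive integer. "Polylogarithmic" and "quasi-polynomial" refer to $s$, with exponents that may depend on $C$.

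### 3.1 A Game for Satisfiability

Let $m=2^R$ be the least power of two with $m\ge\log s$. Put $q=2^m$, $\mathbb F=\mathrm{GF}(q)$ and $d=2m$. Choose a prime $p$ between $20Cdm$ and $40Cdm$, and put $D=p^2$ and $J=3R+1$. For $1\le j\le J$ let
$$K_j=(d+2)Dm\,(4C+10)^{j-1},\qquad H_j=q^{2dpK_j}.$$
Thus $H_{j+1}=H_j^{4C+10}$. Since $J=O(\log\log s)$, every $\log H_j$ is polylogarithmic.

Let $\rho_1,\dots,\rho_J$ be independent random strings, where $\rho_j$ has $(2C+4)\log H_j$ bits. We feed $\rho_j$ to a sampler with output length $\frac12\log H_j$ and accuracy
$$\zeta=\gamma(\eta/4)^R/J.$$
For each function $\psi$, fewer than $H_j$ values of $\rho_j$ are exceptional. By repeating outputs, we give all $J$ samplers the same polylogarithmic number $t=2^\tau$ of outputs. For $0\le j\le R$ put $h_j=\tau+m/2^j$, which is at most $d$.

Fix $1\le j\le R$ and write $h=h_j$. A *seed* is an array of field elements $z_{i,c}$, for $1\le i\le h$ and $c\in\mathbb Z_p$. It defines $D$ points
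$$(z_{1,a+b},\,z_{2,a+2b},\dots,z_{h,a+hb})\in\mathbb F^h,\qquad a,b\in\mathbb Z_p .$$
Since $h\le p$, any two of these points use at most one common cell of the array.

Given $K_j$ seeds, the *window* of $f:\mathbb F^h\to\mathbb F$ is the string of its values at the resulting $K_jD$ points, listed seed by seed. Let $U_j=\mathbb F^{K_jD}$. Given $\Lambda_j\subseteq U_j$, call $f$ *valid* if it is a polynomial of total degree at most $d$ whose window lies in $\Lambda_j$ with probability at least $0.9$ over the seeds.

**Claim 2** *If $|\Lambda_j|\le H_j^C$, there are at most $H_j^{C+1}$ valid polynomials.*

**Proof.** Given a prefix, predict the next symbol to be the most frequent continuation among the members of $\Lambda_j$, breaking ties in a fixed way. Along a member of $\Lambda_j$, each wrong prediction at least halves the number of members with the current prefix. So there are at most $\log|\Lambda_j|\le K_jD/10$ wrong predictions.

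Let $f$ be valid. By averaging, there is a position such that, with probability at least $0.81$, the window of $f$ lies in $\Lambda_j$ and is predicted correctly at that position. Let $x$ be the point at this position. Fix all cells of all seeds, except the $h$ cells forming $x$, so that this probability remains at least $0.81$.

The symbols from earlier seeds are now constant, and they form a prefix of a member of $\Lambda_j$. Each earlier symbol from the same seed is a polynomial of degree at most $d$ in one coordinate of $x$, and the positions determine which coordinate. Hence a position, a member of $\Lambda_j$, and $D$ univariate polynomials describe a function that agrees with $f$ on at least $0.81$ of $\mathbb F^h$.

This function determines $f$, because distinct polynomials of degree at most $d$ agree on at most a $d/q$ fraction of points. The number of descriptions is at most $|\Lambda_j|K_jDq^{(d+1)D}\le H_j^{C+1}$. ■

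We now define a game between a prover and a verifier. It depends on sets $\Lambda_1,\dots,\Lambda_R$ and on the *setup* $(\rho_1,\dots,\rho_R)$. From the $t$ samples of $\rho_j$ we read points $x_i\in\mathbb F^{h_j}$, indexed by $i\in\{0,1\}^\tau$. These are the *rows* of stage $j$.

A *digest* is a multilinear polynomial in $h_R=\tau+1$ variables, so it has $2t$ coefficients. An *assertion of depth $j$* is a triple $(\kappa,x,v)$, where $\kappa$ is a digest, $x\in\mathbb F^{h_j}$ and $v\in\mathbb F$. Informally, it says that the polynomial summarized by $\kappa$ has value $v$ at $x$.

Identify the variables of $\varphi$ with distinct points of $\{0,1\}^{h_0}$. The prover sends a digest $\kappa$, the verifier picks a random clause, and the prover names one of its literals. This gives an assertion $(\kappa,x,v)$ of depth 0, where $x$ is the literal's variable and $v\in\{0,1\}$ makes the literal true.

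For $j=1,\dots,R$, stage $j$ starts from an assertion $(\kappa,(x,y),v)$ of depth $j-1$, with $x\in\mathbb F^{h_j}$ and $y\in\mathbb F^{m/2^j}$.

1. The prover sends a digest $\kappa'$.
2. The verifier picks $K_j$ random seeds and random $u,u',u''\in\mathbb F^{h_j}$. The *marked points* are $x$, the rows, and the window points. Their number is $n_j=1+t+K_jD$. Let $\Gamma$ be the curve of degree at most $n_j$ that visits the marked points and $u''$ at fixed distinct parameter values.
3. The prover sends univariate polynomials $P$ and $P'$ of degrees at most $d$ and $dn_j$. Through $\Gamma$, the polynomial $P'$ assigns a value to each marked point. The verifier checks that $x$ is assigned $v$ and that the assigned window lies in $\Lambda_j$.
4. The verifier picks random $\alpha\in\mathbb F$ and $i\in\{0,1\}^\tau$. With probabilities $\frac14,\frac14,\frac12$ it continues with one of these assertions of depth $j$:
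   - (a) $(\kappa',\,u+\alpha u',\,P(\alpha))$;
   - (b) $(\kappa',\,\Gamma(\alpha),\,P'(\alpha))$;
   - (c) $(\kappa,\,(i,y),\,v_i)$, where $v_i$ is the value assigned to the row $x_i$.

For the last assertion $(\kappa,x,v)$, the verifier checks that $\kappa(x)=v$. The game is always played to the end, and the verifier rejects if any check has failed. There are $2R+1$ rounds, each consisting of a prover's message and a uniformly random challenge. All of these are bit strings of fixed polylogarithmic lengths.

**Claim 3** *If $\varphi$ is satisfiable, there are sets $\Lambda_j$ with $|\Lambda_j|\le H_j$ and a deterministic prover that is never rejected, whatever the setup.*

**Proof.** For a multilinear $f$ in $h_{j-1}$ variables, let $f^*$ be the multilinear polynomial in $h_j$ variables with $f^*(i,y)=f(x_i,y)$ for all $i\in\{0,1\}^\tau$. The digest of $f$ is obtained by repeating this operation down to depth $R$. In particular, $f$ and $f^*$ have the same digest.

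The prover always holds a multilinear $f$ such that the current assertion gives the digest of $f$ and a true value of $f$. It starts with a multilinear extension of a satisfying assignment. In stage $j$ it sends the digest of $f(\cdot,y)$, and then the restrictions of $f(\cdot,y)$ to the line and to the curve. It continues with $f(\cdot,y)$ in cases (a) and (b), and with $f^*$ in case (c). Let $\Lambda_j$ consist of all windows it can send in stage $j$, over all setups and plays. Then every check succeeds.

Let $S_j$ be the number of polynomials it can hold at depth $j$, again over all setups and plays. We show by induction that $S_{j-1}q^m\le H_j^{1/2}$. This is true for $S_0=1$. Since $f^*$ is determined by $f$ and $\rho_j$,
$$S_jq^m\le S_{j-1}q^m\,(q^m+H_j^{2C+4})\le H_j^{2C+5}=H_{j+1}^{1/2}.$$
So at most $H_j^{1/2}$ polynomials $f(\cdot,y)$ occur in stage $j$. The seeds take at most $q^{dpK_j}=H_j^{1/2}$ values, whence $|\Lambda_j|\le H_j$. ■

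**Claim 4** *Let $\varphi$ be unsatisfiable, and let $|\Lambda_j|\le H_j^C$ for all $j\le R$. For all but a $\sum_{j\le R}1/H_j$ fraction of setups, every prover is rejected with probability at least $\gamma(\eta/4)^R$.*

**Proof.** Call a setup *good* if, at every stage, any two distinct valid polynomials agree on at most half of the rows. Apply the sampler property to the indicator of their disagreement. By Claim 2, stage $j$ violates the condition for at most $H_j^{2C+3}$ of the $H_j^{2C+4}$ values of $\rho_j$. Fix a good setup.

For every digest $\kappa$ we define functions $g_{j,\kappa}:\mathbb F^{h_j}\to\mathbb F$, starting from $g_{R,\kappa}=\kappa$. Given $y$, at most one valid polynomial $f$ of stage $j$ satisfies $f(x_i)=g_{j,\kappa}(i,y)$ for more than $3/4$ of the indices $i$. Put $g_{j-1,\kappa}(x,y)=f(x)$ if such an $f$ exists, and 0 otherwise. An assertion $(\kappa,x,v)$ of depth $j$ is *false* if $v\ne g_{j,\kappa}(x)$.

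Consider the assignment that makes a variable true exactly when $g_{0,\kappa}$ equals 1 there. It violates the chosen clause with probability at least $\gamma$, and then the first assertion is false. A false last assertion is rejected. It remains to show that a stage starting from a false assertion $(\kappa,(x,y),v)$ fails a check or produces a false assertion with probability at least $\eta/4$.

We may assume that the prover is deterministic. Fix $\kappa'$ and write $g=g_{j,\kappa'}$. If $g$ is not within distance $2\eta$ of a polynomial of degree at most $d$, then by Theorem 1(2) assertion (a) is false with probability more than $\eta$.

Otherwise let $f$ be such a polynomial, and let $\beta$ be the probability that $P'\ne f\circ\Gamma$. Unless $\alpha$ is the parameter of a marked point, $\Gamma(\alpha)$ is uniformly distributed. Hence (b) is false with probability at least
$$\beta-dn_j/q-n_j/q-2\eta\ \ge\ \beta-3\eta .$$
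This suffices if $\beta\ge4\eta$, so suppose $\beta<4\eta$.

If $f$ is not valid, or if $f(x)\ne v$, a check fails with probability at least $0.1-4\eta\ge\eta$. In the remaining case $f$ is valid and $f(x)=v\ne g_{j-1,\kappa}(x,y)$. Then $f(x_i)\ne g_{j,\kappa}(i,y)$ for at least a quarter of the indices $i$. So (c) is false with probability at least $(1-4\eta)/4\ge\eta$.

Each of (a), (b) and (c) is selected with probability at least $1/4$, which proves the claim. ■

### 3.2 From the Game to Tests

We remove the interaction by treating partial plays as entries too. A prover confined to few partial plays gains little from seeing the next challenge in advance.

**Lemma 5** *In quasi-polynomial time one can construct disjoint sets $U_1,\dots,U_J$ and a test over their union for each value of $(\rho_1,\dots,\rho_J)$, such that every answer meets every $U_j$, and:*

1. *If $\varphi$ is satisfiable, some $\Lambda$ with $|\Lambda\cap U_j|\le H_j$ for all $j$ passes every test.*
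2. *Otherwise, each $\Lambda$ with $|\Lambda\cap U_j|\le H_j^C$ for all $j$ passes at most half of the tests.*

**Proof.** For $j\le R$ we keep the sets $U_j$ of windows. For $1\le i\le2R+1$, an element of $U_{R+i}$ is a setup together with $t$ partial plays, each ending with the prover's $i$th message.

An answer is generated as follows. Start with the setup $(\rho_1,\dots,\rho_R)$ and $t$ empty plays. In round $i$, append any prover's message to each play, and record the resulting element of $U_{R+i}$. Then read each of the $t$ samples of $\rho_{R+i}$ as the index of a current play followed by a challenge. The samples have at least $(2C+5)\log H_R$ bits, which is enough. Each sample thus specifies an extended play, and these $t$ plays replace the current ones.

After the last round, we require all $t$ plays to pass every check other than the membership checks on windows. If they do, the recorded elements and the windows of these plays form an answer. Only polylogarithmically many bits are chosen in this process, so all answers can be listed in quasi-polynomial time.

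For item 1, use the prover and the sets of Claim 3. For $j>R$, the recorded element of $U_j$ is determined by $\rho_1,\dots,\rho_{j-1}$. These strings take at most $H_{j-1}^{2(2C+4)}\le H_j$ values.

For item 2, consider the game with $\Lambda_j=\Lambda\cap U_j$. The *value* of a partial play under a given setup is the least rejection probability that a prover can achieve from it. For each element of $\Lambda\cap U_j$ with $j>R$, let $\psi$ map an index and a challenge to the value of the extended play. The element includes its setup, so $\psi$ does not depend on the test. By a union bound, $\rho_j$ is exceptional for one of these functions with probability at most $H_j^{C+1}/H_j^{2C+4}\le1/H_j$.

So with probability at least $1-\sum_j1/H_j\ge1/2$, the setup satisfies the conclusion of Claim 4 and no later $\rho_j$ is exceptional. Suppose $\Lambda$ contains an answer to such a test. The average value of its $t$ plays starts at $\gamma(\eta/4)^R=J\zeta$ or more. A prover's message cannot lower a value, and each sampling step lowers the average by at most $\zeta$. After $2R+1<J$ rounds the average is still positive, so some final play is rejected. But its windows lie in $\Lambda$ and it passes all other checks, a contradiction. ■

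### 3.3 Powers of Tests

We take Cartesian powers twice. The first power brings the bounds $H_j$ to a common scale. The second limits the number of tests that a set can pass in terms of its size.

Let $\Lambda\subseteq U^G$ and $L>1$. For a proper prefix $\sigma$ of a member of $\Lambda$, the *heavy set* of $\sigma$ consists of those $e\in U$ that follow $\sigma$ in at least a $1/L$ fraction of the members starting with $\sigma$. There are at most $G|\Lambda|$ heavy sets, each of size at most $L$.

**Claim 6** *Suppose $|\Lambda|\le L^b$ for an integer $b\ge1$, and $a_1\times\dots\times a_G\subseteq\Lambda$ with all $a_i$ nonempty. Then there is a string $e_1\cdots e_G\in\Lambda$ such that, with fewer than $b$ exceptions $i$, the set $a_i$ lies in the heavy set of $e_1\cdots e_{i-1}$.*

**Proof.** Choose $e_i\in a_i$ from left to right, outside the current heavy set whenever possible. Each such choice divides the number of members with the current prefix by more than $L$. One member remains at the end, so there are fewer than $b$ such choices. ■

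**Lemma 7** *In quasi-polynomial time one can construct a set $U$, a quasi-polynomial integer $N\ge s$, and a list of $2^\mu$ tests over $U$, such that:*

1. *If $\varphi$ is satisfiable, some set of size at most $N$ passes every test.*
2. *Otherwise, each set of size at most $N^C$ passes at most half of the tests.*

**Proof.** Apply Lemma 5 with $2C$ in place of $C$. Put $H=H_J$ and $N=H^2$, and define integers $G_j$ by $H_j^{G_j}=H$. Let $U$ be the disjoint union of the sets $U_j^{G_j}$, and let $M=\lceil J\log(G_1N^C)\rceil+1$. Each $M$-tuple of old tests gives a new test. For each answer $a$ of their conjunction, the new test has the answer $\bigcup_j(a\cap U_j)^{G_j}$.

If $\varphi$ is satisfiable, taking the same powers of the set in Lemma 5(1) gives a set of size at most $JH\le N$ that passes every test.

Otherwise, let $|\Lambda|\le N^C$. Apply Claim 6 to each $\Lambda\cap U_j^{G_j}$, with $L=H_j^{2C}$ and $b=G_j$. If $\Lambda$ contains the answer made from $a$, then each $a\cap U_j$ lies in a heavy set. So a union of $J$ heavy sets, one for each $j$, passes all $M$ old tests. There are at most $(G_1N^C)^J$ such unions. By Lemma 5(2), each passes a random $M$-tuple with probability at most $2^{-M}$. The total is at most $1/2$. ■

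**Lemma 8** *There is a constant $c$, depending only on $C$, with the following property. For any polylogarithmic integer $K\geq 1$, one can construct in time $2^{K\log^cs}$ a set $V$, an integer $Q$ with $s^K\le Q\le 2^{K\log^c s}$, and tests $T_{e,i}$ over $V$ for $e\in V$ and $1\le i\le Q^C$, such that:*

1. *If $\varphi$ is satisfiable, some set of size at most $Q^2$ passes every test.*
2. *Otherwise, each $\Lambda$ with $|\Lambda|\le Q^C$ passes $T_{e,i}$ for at most $Q|\Lambda|$ pairs $(e,i)$.*

**Proof.** Start from Lemma 7 and put
$$G=2\mu+2,\qquad Q=N^{GK},\qquad V=U^{2GK},\qquad \nu=\lceil\log(|U|^{2G}N^{CG})\rceil .$$
A sampler of accuracy $1/4$ maps each $\xi\in\mathrm{GF}(2^\nu)$ to polylogarithmically many old tests. Let $T_\xi$ be their conjunction. If $\varphi$ is unsatisfiable, a set of size at most $N^C$ fails at least half of the old tests. It therefore passes $T_\xi$ for fewer than $2^{2\mu}$ values of $\xi$.

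There are $2^{\nu K}\ge|V|Q^C$ polynomials of degree less than $K$ over $\mathrm{GF}(2^\nu)$. Assign a different one to each pair $(e,i)$, and let $\xi_1,\dots,\xi_{2K}$ be its values at $2K$ fixed distinct points. Such points exist because $2^\nu\ge s\ge2K$. The answers of $T_{e,i}$ are the sets
$$a_1^G\times\dots\times a_{2K}^G,\qquad a_j\text{ an answer of }T_{\xi_j}.$$
The time bound holds because $G$, $\nu$ and the tests $T_\xi$ do not depend on $K$. For item 1, take the $2GK$th power of the set in Lemma 7(1).

For item 2, suppose $\Lambda$ passes $T_{e,i}$, and apply Claim 6 with $L=N^C$ and $b=GK$. At least $K$ of the $2K$ blocks contain a position that is not exceptional. If block $j$ contains one, then the heavy set at that position passes $T_{\xi_j}$, which leaves fewer than $2^{2\mu}$ possibilities for $\xi_j$.

Any $K$ of the values $\xi_j$ determine $(e,i)$. So $(e,i)$ is specified by a member of $\Lambda$, a choice of $K$ blocks, and a position and a value for each chosen block. The number of pairs is at most
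$$|\Lambda|\,4^K(G\,2^{2\mu})^K\le|\Lambda|\,4^{GK}\le Q|\Lambda| .\qquad ■$$

### 3.4 Layered Covering and k-Decision Lists

Fix integers $\ell\ge2$ and $A\ge1$. Apply Lemma 8 with $C=A\ell$, put $w=Q^{A+1}\le Q^C$, and fix $e_0\in V$. A test with no answer would show that $\varphi$ is unsatisfiable, so we assume there is none.

An *item of level $j$* is a tuple $(j,e,i,a)$, where $1\le j\le\ell$, $e\in V$, $1\le i\le w$, and $a$ is an answer of $T_{e,i}$. The *group* $[j,e,i]$ consists of all items with these first three components.

- An item $(j,e,i,a)$ with $j\ge2$ *needs* the groups $[j-1,e',i']$ for all $e'\in a$ and $i'\le w$. Items of level 1 need nothing.
- The *root groups* are $[\ell,e_0,i]$ for $i\le w$.

A set $X$ of items is a *cover* if it meets every root group and every group needed by a member of $X$.

**Lemma 9** *If $\varphi$ is satisfiable, there is a cover of size at most $2\ell Q^{A+3}$. Otherwise every cover has size greater than $Q^{A\ell}$.*

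**Proof.** In the first case take $\Lambda$ from Lemma 8(1). For each $j\le\ell$, $e\in\Lambda\cup\{e_0\}$ and $i\le w$, select one item $(j,e,i,a)$ with $a\subseteq\Lambda$. This is a cover of size at most $\ell(Q^2+1)w$.

In the second case suppose $X$ is a cover with $|X|\le Q^{A\ell}$. Let $E_j$ be the set of those $e$ for which $X$ meets all $w$ groups $[j,e,i]$. Then $e_0\in E_\ell$, and $|E_j|\le Q^C$ for every $j$.

For $j\ge2$, the set $E_{j-1}$ passes $T_{e,i}$ for all $e\in E_j$ and $i\le w$. Indeed, $X$ contains some item $(j,e,i,a)$, and the groups it needs force $a\subseteq E_{j-1}$. By Lemma 8(2), $Q|E_{j-1}|\ge w|E_j|$, that is, $|E_{j-1}|\ge Q^A|E_j|$. Hence $|X|\ge w|E_1|\ge Q^{A\ell+1}$, a contradiction. ■

We can now prove the main result.

**Theorem 10** *Fix $k\ge1$, $\ell\ge2$ and $0<\epsilon,\delta<1$. Unless $\mathrm{NP}\subset\mathrm{DTIME}[2^{\mathrm{polylog}\,n}]$, no polynomial-time algorithm, given a sample of size $n$ and an integer $r$, can distinguish the following cases:*

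1. *The sample is consistent with a monotone 1-decision list with $\ell$ levels and length at most $r$.*
2. *Every consistent $k$-decision list, with any number of levels, has length greater than $r^{\ell-\epsilon}2^{\log^\delta n}$.*

**Proof.** Create $k+1$ Boolean variables for each item. An item of level $j$ has *sign* 1 if $\ell-j$ is even, and sign 0 otherwise. For $b\in\{0,1\}$, the examples with label $b$ are all vectors obtained as follows.

1. Choose at most $k$ items. For each chosen item whose sign is not $b$, choose a group that it needs. (Such an item therefore cannot have level 1.) If $b=1$, also choose a root group.
2. Set to 1 all variables of the chosen items and of the members of the chosen groups. Set all other variables to 0.
3. Reset at most $k$ variables to 0.

Note that every member of a chosen group has sign $b$. The next two claims relate lists to covers.

**Claim 11** *A cover $X$ gives a consistent monotone 1-decision list with $\ell$ levels and length $(k+1)|X|$.*

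**Proof.** List all variables of the members of $X$ in order of increasing level, each with the sign of its item as the constant. A cover has items of every level, so the list has $\ell$ levels.

Suppose that the first node satisfied by an example with label $b$ has constant $1-b$. Its variable belongs to a chosen item that lies in $X$. The group chosen for this item contains a member of $X$, and one of that member's $k+1$ variables survives step 3. That variable comes earlier in the list, a contradiction.

If the example satisfies no node, its label is 0, because a chosen root group would supply a satisfied node in the same way. ■

**Claim 12** *A consistent $k$-decision list of length $L$ gives a cover of size at most $kL$.*

**Proof.** Let $X_0$ be the set of items that have a variable occurring unnegated in the list. Then $|X_0|\le kL$. Define $X\subseteq X_0$ from level 1 upward: a member of $X_0$ belongs to $X$ if every group it needs meets $X$. It suffices to show that $X$ meets all root groups.

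Suppose it misses a root group $Y$. For each $v\in X_0\setminus X$, fix a group $Y_v$ that $v$ needs and $X$ misses. Call an example *clean* if all variables of members of $X$ are 0 in it. The positive example formed from $Y$ alone is clean, and it must satisfy some node. Let $(\theta,b)$ be the first node satisfied by any clean example.

The unnegated variables of $\theta$ belong to at most $k$ items, all in $X_0\setminus X$. Form an example with label $1-b$ by choosing these items, using the groups $Y_v$ and $Y$ where required, and resetting the variables negated in $\theta$. This example is clean and satisfies $\theta$. Being clean, it satisfies no earlier node. So the list gives it the wrong label. ■

Take $A=\lceil(4\ell+2)/\epsilon\rceil$ and $r=Q^{A+4}$. For large $s$ we have $2\ell(k+1)\le Q$. If $\varphi$ is satisfiable, Lemma 9 and Claim 11 give case 1. Otherwise, by Lemma 9 and Claim 12, every consistent $k$-decision list is longer than $Q^{A\ell}/k$, and
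$$Q^{A\ell}/k\ \ge\ Q^{A\ell-1}\ \ge\ r^{\ell-\epsilon}\,Q .\tag{1}$$

There are $2^{O(K\log^cs)}$ items, so the sample can be written in time $2^{O(kK\log^cs)}$. In particular,
$$\log n=O(kK\log^cs).\tag{2}$$
Choose $K=\lceil\log^{c'}s\rceil$, where the constant $c'$ satisfies $(c+c')\delta<c'$. Then $\log^\delta n\le K\le\log Q$ for large $s$, and (1) gives case 2.

The reduction is deterministic and takes quasi-polynomial time. An algorithm that distinguishes the two cases would therefore solve the NP-hard problem of Theorem 1(1) in quasi-polynomial time. ■ (End of proof of Theorem 10.)

The usual passage from learning to consistency [18] gives the following.

**Corollary 13** *Fix $k\ge 1$, $\ell\ge2$ and $0<\epsilon<1$. Unless $\mathrm{NP}\subset\mathrm{RTIME}[2^{\mathrm{polylog}\,n}]$, monotone 1-decision lists with $\ell$ levels and length at most $r$ are not polynomially PAC-learnable by $k$-decision lists of length $r^{\ell-\epsilon}\log^{O(1)}(v/\alpha)$. Here $v$ is the number of variables and $\alpha$ is the permitted error.*

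**Proof.** Run the learner, within its time bound, on the uniform distribution over the sample with $\alpha=1/(n+1)$. Accept if it outputs a consistent list of the promised length. This happens with high probability in case 1 of Theorem 10, and never in case 2 once $n$ is large. ■

### 3.5 The Matching Upper Bound

The exponent in Theorem 10 cannot be raised. We include the argument to show that both bounds count levels in the same way.

**Theorem 14** [Dhagat–Hellerstein] *Fix $k$ and $\ell$. If a sample of size $n$ is consistent with a $k$-decision list with at most $\ell$ levels and length at most $r$, then a consistent $k$-decision list of length $O((r\log n)^\ell)$ can be found in polynomial time.*

**Proof.** We may assume that $r$ is known, by trying $r=1,2,\dots$ in turn. Put $B=r(1+\ln n)$. Call a list *safe* if it correctly classifies every example that satisfies one of its nodes. A concatenation of safe lists is safe.

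In round $j=1,\dots,\ell$, consider each possible node $(\theta,b)$. Greedily cover the examples of label $1-b$ that satisfy $\theta$, using the monomials of nodes accepted in round $j-1$. In round 1 no monomials are available. Accept the node if the greedy algorithm finds a cover with at most $B$ members. Concatenating their safe lists and appending $(\theta,b)$ gives a safe list for this node, of length at most $1+B+\dots+B^{j-1}$.

By induction and the greedy set cover bound, round $j$ accepts every node in the first $j$ levels of the target. After round $\ell$, the greedy algorithm therefore covers all positive examples with at most $B$ accepted nodes. The concatenation of their safe lists is consistent and has length at most $\ell B^\ell$. ■

## 4 Non-approximability of Decision Trees

A 1-decision list of length $L$ is a decision tree with at most $L+1$ leaves. For our targets, Theorem 14 thus finds a tree of size $O((r\log n)^\ell)$. Allowing arbitrary trees does not lower the exponent.

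**Theorem 15** *Fix $\ell\ge2$, $0<\epsilon<1$ and $0<\delta<1/2$. Unless $\mathrm{NP}\subset\mathrm{DTIME}[2^{\mathrm{polylog}\,n}]$, no polynomial-time algorithm can distinguish case 1 of Theorem 10 from the case that every consistent decision tree has more than $r^{\ell-\epsilon}2^{\log^\delta n}$ leaves.*

**Proof.** A tree with $S$ leaves is equivalent to a $\lfloor\log S\rfloor$-decision list of length $S$ [5]. To see this, take a leaf of depth at most $\log S$ and make its path and label the first node. Then replace its parent by its sibling and repeat.

Claims 11 and 12 hold for every $k$. Run the reduction of Theorem 10 with $k=\lceil A\ell\log Q\rceil$. We still have $2\ell(k+1)\le Q$ for large $s$, so the satisfiable case and (1) are unchanged. If $\varphi$ is unsatisfiable, a consistent tree with at most $Q^{A\ell-1}$ leaves would give a consistent $k$-decision list of at most that length, which is impossible. Hence every consistent tree has more than $r^{\ell-\epsilon}Q$ leaves.

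Now $k=O(K\log^cs)$, so (2) gives $\log n=O(K^2\log^{2c}s)$. Choose $c'$ with $2(c+c')\delta<c'$. Then $2^{\log^\delta n}\le Q$ for large $s$, and the reduction still takes quasi-polynomial time. ■

The proof of Corollary 13 now applies to trees as well.

**Corollary 16** *Corollary 13 also holds when the hypotheses are decision trees with $r^{\ell-\epsilon}\log^{O(1)}(v/\alpha)$ leaves.*
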